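\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\DeclareMathOperator{\mean}{\mathbf{E}}
\DeclareMathOperator{\var}{Var}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Sieve Processes:\\ Squarefree Numbers as a Mixing Source\\ with Lebesgue Spectrum and Hilberg's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The indicator of the squarefree numbers is a classical example of a sequence with pure point spectrum. We show that the same numbers behave in the opposite way when they are indexed by rank. The gaps between consecutive squarefree numbers form a process that is mixing of all orders and has countable Lebesgue spectrum. The parity of the $n$-th squarefree number is a binary source that is mixing of all orders and has block entropy $(\kappa+o(1))\sqrt n$, with an explicit $\kappa$. This solves D\k{e}bowski's problem of finding an elementary strongly mixing source with zero entropy rate and Hilberg's law. Moreover, every nonconstant stationary coding of these sources has block entropy at least $n^{1/2-o(1)}$. The theorems hold for a wide class of sieves and yield every Hilberg exponent in $(0,1)$.
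\end{abstract}

\section{Introduction}

Hilberg \cite{Hilberg} conjectured that the entropy of $n$ consecutive letters of a text grows roughly like $\sqrt n$. Write $X_1^n:=(X_1,\ldots,X_n)$ and let $H$ be the Shannon entropy, with natural logarithms. We say that a stationary process obeys Hilberg's law with zero entropy rate if
\begin{align}\label{Hilberg}
H(X_1^n)=n^{\beta+o(1)},\qquad \beta\in(0,1).
\end{align}
D\k{e}bowski \cite{Multi} obtained (\ref{Hilberg}) for multiperiodic processes, which interleave infinitely many periodic patterns with independent random shifts. These processes are not mixing. He asked for an elementary source that satisfies (\ref{Hilberg}) and is strongly mixing.

We show that no construction is needed. Let $s_1<s_2<\ldots$ be the squarefree numbers $1,2,3,5,6,7,10,11,\ldots$ and record their parities:
\begin{align}\label{Parity}
1,0,1,1,0,1,0,1,1,0,1,1,1,1,0,1,0,1,0,1,1,0,1,1,0,1,\ldots
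\end{align}
More generally, consider the residues $s_n\bmod q$ for a fixed $q\ge2$, or the gaps $s_{n+1}-s_n$. In each case, the limiting frequencies of blocks define a stationary process $(X_n)_{n\in\mathbb Z}$. We prove the following.
\begin{enumerate}
\item The process is mixing of all orders (Theorem \ref{theoMixing}). For instance,
\begin{align}
\lim_{h\to\infty}\lim_{N\to\infty}\frac1N\sum_{n=1}^N(-1)^{s_n+s_{n+h}}=\frac19 .
\end{align}
\item Its spectrum is absolutely continuous. The gap process has countable Lebesgue spectrum, so it is spectrally isomorphic to coin tossing (Theorem \ref{theoSpectrum}).
\item Every nonconstant finite-valued stationary coding of the process has block entropy at least $c\sqrt n/\log n$ for large $n$, where $c>0$ is an absolute constant (Theorem \ref{theoCoding}).
\item The block entropy is $H(X_1^n)=(\kappa+o(1))\sqrt n$, where
\begin{align}\label{Kappa}
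\kappa=\frac{2\sqrt6}{\pi}\lim_{N\to\infty}\frac1N\sum_{n=1}^N\sqrt{s_{n+2}-s_n}
\end{align}
is the same for the gaps and for all $q$ (Theorems \ref{theoEntropy} and \ref{theoSquarefree}).
\end{enumerate}
Thus sequence (\ref{Parity}) answers the question, with the exponent that Hilberg proposed.

The mechanism is as follows. Like a multiperiodic process, a sieve consists of periodic patterns with independent random shifts. Each pattern strikes out one residue class. We then erase the struck positions and close up the holes. In a window of length $t$, the periods longer than $t$ act as sparse random deletions, and each deletion moves all later symbols by one place. The deletions are few enough to keep the entropy sublinear. However, their number has a diverging variance, which destroys all the phases.

\paragraph{Organization of the article.}
Section \ref{secContext} reviews earlier work. Section \ref{secSieve} proves the results for general sieves and then specializes them. Section \ref{secConclusion} lists what remains open.

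\section{Research context}\label{secContext}

\subsection{Hilberg's law}

\paragraph{Known sources.}
Santa Fe processes have a power-law correction to a linear block entropy and can be made mixing \cite{SantaFe}, but their entropy rate is positive. Random hierarchical association (RHA) processes \cite{RHA} and multiperiodic processes \cite{Multi} were designed to have zero entropy rate. Simple mixing systems of zero entropy are known, such as the staircase transformations and their relatives \cite{Adams,Creutz}. The examples in \cite{Creutz} have polynomial word complexity, so their block entropy is $O(\log n)$. Power-law growth as an isomorphism invariant is studied under the name of entropy dimension \cite{FP,DHP}, with examples built by cutting and stacking. The idea of requiring such growth from every nontrivial partition appears in \cite{DHP}.

\paragraph{The meaning of mixing.}
We understand strong mixing in the sense of ergodic theory. Rosenblatt's $\alpha$-mixing is impossible here. It makes the tail algebra trivial, whereas a process with $H(X_1)<\infty$ and zero entropy rate is measurable with respect to its tail algebra.

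\paragraph{A caveat.}
The ergodicity of multiperiodic processes asserted in \cite{Multi} needs an arithmetic hypothesis. For periods $\pi_k=k+1$, the first three hands of the Infinite Clock advance $12$, $6$, and $4$ times in any $12$ steps. They return to their initial positions, so their $24$ joint states form more than one cycle, and the process is not ergodic. We use no theorem of \cite{Multi}. We do borrow its idea of measuring block entropy by the seeds that a sample reveals.

\subsection{Squarefree numbers}

Mirsky \cite{Mirsky} showed that patterns of squarefree numbers have frequencies, and Erd\H{o}s \cite{Erdos} introduced the more general $\cB$-free numbers. The indicator process has zero entropy \cite{PH} and is isomorphic to a rotation of a compact group \cite{CS,ALR}. Hence it is not even weakly mixing. Randomness has been found in the fluctuations of counts. The number of squarefree integers in a random interval of length $t$ has variance of order $\sqrt t$ \cite{Hall} and is asymptotically Gaussian \cite{GMR}. Our results require control of this count at the scale of single integers, which we obtain directly. We are not aware of an earlier proof of even weak mixing for the gaps.

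\subsection{Induced transformations}

Indexing by rank amounts to passing to a first return map. Every aperiodic ergodic transformation induces a mixing one on some set \cite{FO}. It also induces one with Lebesgue spectral type \cite{Rue}, and even with countable Lebesgue spectrum \cite{AFT}. For irrational rotations the last fact goes back to Ratner \cite{Ratner}. The sets in \cite{FO,Rue,AFT} are built by successive approximation, and the idea that sparse random deletions spread a spectral measure comes from that line of work. In our case the set is given in advance by arithmetic. A smooth counterpart is the countable Lebesgue spectrum of certain Kochergin flows \cite{FFK}. As in \cite{FFK,AFT}, we obtain infinite multiplicity from many functions with small cross-spectral densities.

\subsection{Road map of examples}

\begin{center}
\begin{tabular}{lccccc}
class & alphabet & zero rate & power law & mixing & reference\\ \hline
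mixing Santa Fe & countable & no & \checkmark & \checkmark & \cite{SantaFe}\\
quasi-staircase & binary & \checkmark & no & \checkmark & \cite{Creutz}\\
multiperiodic & countable & \checkmark & \checkmark & no & \cite{Multi}\\
sieve & binary & \checkmark & \checkmark & \checkmark & this work
\end{tabular}
\end{center}

\section{Sieve processes}\label{secSieve}

We first define the processes and study the number of points that survive in a window. From this we derive mixing and the spectrum. We then turn to block entropy, and we close with examples.

\subsection{Definition}

Let $\cB$ be an infinite set of pairwise coprime integers $b\ge2$, called periods, such that $\sum_b1/b<\infty$. The letter $b$ always denotes a period. Put
\begin{align}
B(x):=\#\{b\le x\},\quad \sigma(x):=\sum_{b>x}\frac1b,\quad \lambda(x):=x\sigma(x),\quad \rho:=\prod_b\Big(1-\frac1b\Big).
\end{align}
We have $\rho>0$ and $B(x)=o(x)$. We will use three conditions:
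\begin{itemize}
\item[(C1)] $\lambda(x)\to\infty$;
\item[(C2)] $\lambda(x)/\log x\to\infty$;
\item[(C3)] there is $\beta\in(0,1)$ such that $B(ux)/B(x)\to u^\beta$ for all $u>0$.
\end{itemize}
Under (C3), partial summation and Karamata's theorem \cite[Section 1.5]{BGT} give
\begin{align}\label{Karamata}
B(x)=x^{\beta+o(1)},\qquad \frac{\lambda(x)}{B(x)}\to\frac{\beta}{1-\beta},\qquad x\sum_{b>x}\frac{\log b}{b}=O(B(x)\log x).
\end{align}
So (C3) implies (C2), which implies (C1). The squares of primes satisfy (C3) with $\beta=1/2$.

Let $\Omega$ be the group of profinite integers with the Haar probability $P$. An element $\omega$ is a consistent family of residues $\omega\bmod M$, $M\in\mathbb N$, each of which is uniformly distributed. The seeds $\omega_b:=\omega\bmod b$ are independent. We say that $b$ \emph{strikes} a point $t\in\mathbb Z$ if $b$ divides $\omega+t$. A point is \emph{free} if no period strikes it. Let $\eta_t$ be the indicator that $t$ is free, and let $N_t:=\eta_1+\ldots+\eta_t$. Let $\tau_1<\tau_2<\ldots$ be the positive free points, and $\tau_0:=0$. The event $A:=\{\eta_0=1\}$ has probability $\rho$.

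\begin{definition}[sieve process]
The sieve system is the map $S\omega:=\omega+\tau_1$ on $A$ with the measure $Q:=P(\cdot|A)$. The gap process is $D_n:=\tau_1\circ S^{n-1}$. A coding is a finite-valued measurable function $f$ on $A$, and its sieve process is $X_n:=f\circ S^n$. The coding is nontrivial if it is not almost surely constant. It is periodic if it is a function of $\omega\bmod M$ for some $M$.
\end{definition}

For $n\ge1$ we have $D_n=\tau_n-\tau_{n-1}$ and $X_n=f(\omega+\tau_n)$. We regard periodic codings as defined on all of $\Omega$. The rotation $\omega\mapsto\omega+1$ is ergodic and $S$ is its first return map to $A$. Hence $S$ is invertible, preserves $Q$, and is ergodic, and $\int\tau_1\,dQ=1/\rho$ \cite[Chapter 2]{Petersen}.

\emph{Probabilities, expectations, and entropies refer to $Q$ unless $P$ is named.} Under $Q$ the seeds are independent and uniform on the nonzero residues. In particular, $b$ strikes a given point with probability at most $2/b$. All intervals are intervals of integers.

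The following standard fact ties the model to the integers, cf.\ \cite{Mirsky,ALR}.

\begin{theorem}\label{theoFrequency}
Let $s_1<s_2<\ldots$ be the positive integers divisible by no period. For all $M$ and $k$, the limiting distribution of
$(s_n\bmod M,\ s_{n+1}-s_n,\ \ldots,\ s_{n+k}-s_{n+k-1})$
is the distribution of $(\omega\bmod M,D_1^k)$. Moreover, each seed is almost surely a function of the gap process.
\end{theorem}
\begin{proof}
Prescribe $\omega\bmod M$ and $\eta_0,\ldots,\eta_t$. If we sieve only by the periods $b\le y$, this condition is periodic, so its $P$-probability equals the density of the positive integers $\omega$ that satisfy it. The other periods change both quantities by at most $(t+1)\sigma(y)$. Let $y\to\infty$ and condition on $\eta_0=1$. For the last claim, the ergodic theorem shows that the points $\tau_n$ visit every class modulo $b$ except $-\omega_b$.
\end{proof}

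\subsection{Statistics}

Periods that are not much longer than the window leave a predictable number of points. The longer periods supply the randomness.

\subsubsection{Short periods}

Let $V_y$ be the set of integers struck by no period $b\le y$.

\begin{lemma}\label{lemShort}
For $x\le y$ and every $\omega$,
\begin{align}\label{Truncation}
\#\big((V_x\setminus V_y)\cap[1,t]\big)\le t\sigma(x)+B(y).
\end{align}
If $t,y\to\infty$ with $y=O(t)$, then $\#(V_y\cap I)=\rho\,\#I+o(t)$, uniformly in $\omega$ and in intervals $I\subset[1,t]$.
\end{lemma}
\begin{proof}
A period $b$ strikes at most $t/b+1$ points of $[1,t]$, which gives (\ref{Truncation}). The set $V_x$ is periodic with density $\prod_{b\le x}(1-1/b)$, and $B(y)=o(t)$. Let first $t\to\infty$ and then $x\to\infty$.
\end{proof}

\subsubsection{Long periods}

We need a fact about random allocations. The use of real zeros for counts of empty cells goes back to Vatutin and Mikhailov \cite{VM}.

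\begin{lemma}\label{lemCells}
Consider $v\ge1$ points and countably many independent trials. Trial $b$ marks at most one point, each point with probability $q_b$. Suppose that $vq_b\le1/2$ and $s:=\sum_bq_b\le1/6$. Then the number $R$ of unmarked points satisfies
\begin{align}
|\mean z^R|&\le\exp\big(-|1-z|^2vs/8\big)\qquad\text{for }|z|\le1,\label{CellsOne}\\
\sum_m|\Pr(R=m)-\Pr(R=m+1)|&\le C/\sqrt{vs},\label{CellsTwo}
\end{align}
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Before the trials, the generating function of the number of unmarked points is $z^v$. A trial with parameter $q$ changes a generating function $F$ into $G=F+q(1-z)F'$. This preserves the degree, since $vq<1$. If the zeros $z_1,\ldots,z_v$ of $F$ are real and nonpositive, then
\begin{align}
\frac{G(z)}{F(z)}=1-qv+q\sum_{i=1}^v\frac{1-z_i}{z-z_i}
\end{align}
does not vanish for nonreal $z$. Thus the zeros of $G$ are real. They are nonpositive because its coefficients are nonnegative. After finitely many trials, the generating function therefore has the form $\prod_{i=1}^v(1-p_i+p_iz)$ with $p_i\in[0,1]$. By compactness of $[0,1]^v$, so does $\mean z^R$.

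Put $u:=\prod_b(1-q_b)\in[1-s,e^{-s}]$. Then $u(1-u)\ge(1-s)(s-s^2/2)\ge3s/4$. The indicators that two given points are unmarked have covariance $\prod_b(1-2q_b)-u^2\ge-\sum_bq_b^2$. Hence
\begin{align}
\sum_ip_i(1-p_i)=\var R\ge\frac{3vs}{4}-v^2\sum_bq_b^2\ge\frac{vs}{4}.
\end{align}
Now (\ref{CellsOne}) follows from the identity $|1-p+pz|^2=1-p+p|z|^2-p(1-p)|1-z|^2$. A sum of independent Bernoulli variables is unimodal, so the left side of (\ref{CellsTwo}) equals $2\max_m\Pr(R=m)$. Fourier inversion and (\ref{CellsOne}) bound this by $C/\sqrt{vs}$.
\end{proof}

To apply this, fix $t,M\in\mathbb N$ and a set $J$ with $0\in J\subset[0,t]$. Call a period \emph{loose} if it exceeds $3t$ and is coprime to $M$. Call a loose period \emph{idle} if it strikes no point of $J$. Let $\cF(J)$ be the $\sigma$-algebra generated by $\omega\bmod M$, the seeds of the periods that are not loose, and the events ``$b$ strikes $j$'' for loose $b$ and $j\in J$. The variables $\eta_j$ for $j\in J$ are $\cF(J)$-measurable.

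\begin{lemma}\label{lemLong}
Assume (C1) and fix $k$. Suppose that at most $k$ periods have a common factor with $M$. Let $I\subset[1,t]$ be a nonempty interval disjoint from $J$. Let $v$ be the number of points of $I$ that no period other than a loose one strikes. For large $t$, given $\cF(J)$, the number of free points of $I$ is distributed as $R$ in Lemma \ref{lemCells}, where the trials are the idle periods and $q_b=1/(b-\#J)$. Moreover, uniformly in $I$, $J$, and $M$ as $t\to\infty$:
\begin{enumerate}
\item $v=\rho\,\#I+o(t)$ and $s\le\frac32\sigma(3t)$, uniformly in $\omega$;
\item $s\ge\frac12\sigma(3t)$ with probability $1-o(1)$;
\item for large $t$, $s\ge\frac12\sigma(3t)$ whenever all points of $J$ are free.
\end{enumerate}
\end{lemma}
\begin{proof}
A loose period strikes at most one point of $[0,t]$, so it can strike $I$ only if it is idle. Given $\cF(J)$, the seeds of the idle periods are independent, and each is uniform on $b-\#J$ residues. Since $\#J\le t$, we have $q_b\le3/(2b)\le1/(2t)$. This gives the hypotheses of Lemma \ref{lemCells} and the upper bound for $s$. The number $v$ differs from $\#(V_{3t}\cap I)$ by at most $k$, so Lemma \ref{lemShort} completes claim 1.

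The sum of $1/b$ over the loose periods is at least $\sigma(3t)-k/(3t)=(1-o(1))\sigma(3t)$. This gives claim 3. The loose periods are idle independently, each with probability at least $2/3$. So the sum of $1/b$ over the idle periods has mean at least $(2/3-o(1))\sigma(3t)$ and variance at most $\sigma(3t)/(3t)=\sigma(3t)^2/\lambda(3t)$. Chebyshev's inequality gives claim 2.
\end{proof}

\subsection{Mixing}

\subsubsection{Mixing of all orders}

The number of free points in a long interval has almost the same distribution as its translate by one. This allows us to upgrade ergodicity to mixing.

\begin{theorem}\label{theoMixing}
Under (C1), the sieve system is mixing of all orders. That is, for all bounded measurable real functions $f_0,\ldots,f_r$,
\begin{align}
\mean\prod_{i=0}^rf_i\circ S^{n_i}\to\prod_{i=0}^r\mean f_i\qquad\text{as }\min_i(n_{i+1}-n_i)\to\infty .
\end{align}
\end{theorem}
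\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. By approximation in $L^1$, we may assume that the $f_i$ are functions of $\omega\bmod M$ with $|f_i|\le1$. Let $n_0=0$ and $n:=n_r$. Passing to a subsequence, we may assume that $n_{j+1}-n_j\ge n/r$ for a fixed $j$. Put
\begin{align}
F:=\prod_{i\le j}f_i\circ S^{n_i},\qquad G:=\prod_{i>j}f_i\circ S^{n_i}.
\end{align}
We claim that, for every fixed $h\ge0$,
\begin{align}\label{Invariance}
\mean(F\cdot G\circ S^h)-\mean(FG)\to0 .
\end{align}

Let $t:=\lceil2n/\rho\rceil$, let $I$ be the middle third of $[n_j/\rho,n_{j+1}/\rho]$, and let $J:=[0,t]\setminus I$. Let $R$ be the number of free points of $I$. Let $0=\tau'_0<\tau'_1<\ldots$ be the free points of $J$, and define
\begin{align}
\tilde F:=\prod_{i\le j}f_i(\omega+\tau'_{n_i}),\qquad \tilde G(m):=\prod_{i>j}f_i(\omega+\tau'_{n_i-m}),
\end{align}
where an undefined factor is read as $0$. These variables are $\cF(J)$-measurable.

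By the ergodic theorem, $\max_{i\le n+h}|\tau_i-i/\rho|=o(n)$ almost surely. So, with probability $1-o(1)$, the interval $I$ lies strictly between $\tau_{n_j}$ and $\tau_{n_{j+1}}$, and $\tau_{n+h}\le t$. On this event,
\begin{align}
F=\tilde F,\qquad G=\tilde G(R),\qquad G\circ S^h=\tilde G(R-h).
\end{align}
By Lemma \ref{lemLong} and (\ref{CellsTwo}),
\begin{align}
\big|\mean\big(\tilde F\tilde G(R-h)-\tilde F\tilde G(R)\,\big|\,\cF(J)\big)\big|\le\min\{2,\,Ch/\sqrt{vs}\}.
\end{align}
Since $\#I$ is of order $t$, Lemma \ref{lemLong} also shows that $vs$ is at least a constant multiple of $\lambda(3t)$ with probability $1-o(1)$. This proves (\ref{Invariance}).

Averaging (\ref{Invariance}) over $0\le h<L$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{align}\label{Average}
\limsup|\mean(FG)-\mean F\mean G|^2\le\limsup\var\Big(\frac1L\sum_{h<L}G\circ S^h\Big).
\end{align}
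The induction hypothesis applies to $F$, $G$, and $G\cdot G\circ S^h$. It gives $\mean F\mean G\to\prod_i\mean f_i$. It also shows that the right side of (\ref{Average}) equals $L^{-2}\sum_{h,h'<L}c(|h-h'|)$, where
\begin{align}
c(h):=\prod_{i>j}\mean(f_i\cdot f_i\circ S^h)-\prod_{i>j}(\mean f_i)^2 .
\end{align}
This average tends to $0$ as $L\to\infty$. For $r=1$, this is the mean ergodic theorem. For $r>1$, we have $c(h)\to0$ by the case $r=1$.
\end{proof}

\subsubsection{Spectrum}

Let $Uf:=f\circ S$. Countable Lebesgue spectrum means that $U$, restricted to the functions of mean zero in $L^2$, is a direct sum of countably infinitely many bilateral shifts. We do not estimate the correlations of $S$. Instead, we rewrite their generating function as a sum over the original positions, where it converges rapidly.

\begin{theorem}\label{theoSpectrum}
Under (C2), the sieve system and the gap process have countable Lebesgue spectrum.
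\end{theorem}
\begin{proof}
The characters of $\Omega$ are the functions $\chi(\omega)=e^{2\pi ia\omega/M}$. Their restrictions to $A$ span a dense subspace of $L^2(Q)$. For such a character and $|z|\le1$, put
\begin{align}
a_t(\chi,z):=\mean\big(\chi(\omega)\,\eta_t\,z^{N_t}\big).
\end{align}
Apply Lemma \ref{lemLong} with $I=[1,t-1]$ and $J=\{0,t\}$. The factor $\chi(\omega)\eta_t$ is $\cF(J)$-measurable. If $\eta_t=1$ and $t$ is large, then $N_t=R+1$ and $vs\ge\rho t\sigma(3t)/4$. So (\ref{CellsOne}) gives
\begin{align}\label{Twisted}
|a_t(\chi,z)|\le\exp\big(-\rho\,|1-z|^2\lambda(3t)/96\big),\qquad t\ge t_0 .
\end{align}
Here $t_0$ depends on $\chi$ only through the number of periods that have a common factor with $M$. By (C2), this bound is summable in $t$, uniformly for $z$ away from $1$.

\emph{Absolute continuity.} We have $t=\tau_n$ exactly when $\eta_t=1$ and $N_t=n$. Hence, for characters $\chi,\psi$ and $|z|<1$,
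\begin{align}\label{Resum}
F_{\chi\psi}(z):=\sum_{n\ge1}z^n\langle U^n\chi,\psi\rangle=\sum_{t\ge1}\chi(1)^t\,a_t(\chi\bar\psi,z).
\end{align}
The interchange of sum and expectation is valid because $\sum_t\eta_t|z|^{N_t}=\sum_n|z|^n$. Let $\mu_{\chi\psi}$ be the spectral measure on the unit circle, defined by $\int\zeta^{-n}d\mu_{\chi\psi}=\langle U^n\chi,\psi\rangle$. Its Poisson integral is
\begin{align}
p_{\chi\psi}(z):=\langle\chi,\psi\rangle+F_{\chi\psi}(z)+\overline{F_{\psi\chi}(z)}.
\end{align}
By (\ref{Twisted}) and (\ref{Resum}), this function extends continuously to the closed disc without the point $1$. Thus, off the point $1$, the measure $\mu_{\chi\psi}$ has the continuous density $p_{\chi\psi}$. By ergodicity, an atom at $1$ comes only from constants. So the spectrum on the functions of mean zero is absolutely continuous.

\emph{Multiplicity.} Fix $m\in\mathbb N$ and a point $z\ne1$ of the circle. We have $p_{\chi\chi}(z)=\Phi(\chi(1))$, where
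\begin{align}
\Phi(w):=1+2\operatorname{Re}\sum_{t\ge1}w^ta_t(1,z),\qquad |w|=1 .
\end{align}
The function $\Phi$ is continuous and has mean $1$, so $\Phi>1/2$ on some open arc. For every large period $b$, choose a nontrivial character $\chi_b$ of modulus $b$ with $\chi_b(1)$ in this arc.

Fix $b$ and let $b'\to\infty$. The characters $\chi_b\bar\chi_{b'}$ are distinct, by coprimality. The numbers $\langle\chi_b,\chi_{b'}\rangle$, $a_t(\chi_b\bar\chi_{b'},z)$, and $a_t(\bar\chi_b\chi_{b'},z)$ are Fourier coefficients of fixed bounded functions on $\Omega$, so they tend to $0$. Bound (\ref{Twisted}) holds with one $t_0$ for all moduli $bb'$. By dominated convergence, $p_{\chi_b\chi_{b'}}(z)\to0$.

We can therefore choose $m$ periods, one after another, so that the Hermitian matrix $(p_{\chi_b\chi_{b'}}(z))$ has diagonal entries above $1/2$ and all other entries below $1/(2m)$ in modulus. This matrix is positive definite at $z$, and hence in a neighborhood of $z$.

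Now represent $U$ on the functions of mean zero as a direct integral over Lebesgue measure, allowing trivial fibers. Almost everywhere, our matrix is the Gram matrix of the components of the functions $\chi_b-\mean\chi_b$. So almost every fiber near $z$ has dimension at least $m$. Since $z\neq1$ and $m$ are arbitrary, almost every fiber has infinite dimension. By Theorem \ref{theoFrequency}, the $\chi_b$ are functions of the gap process, so the same argument applies to that factor.
\end{proof}

\subsection{Information}

We first show that every nontrivial coding detects the deletions. Then we compute their entropy and prove that periodic codings recover almost all of it.

\subsubsection{Arbitrary codings}

\begin{theorem}\label{theoCoding}
Under (C1), there is $c>0$, depending only on $\rho$, such that the sieve process of every nontrivial coding satisfies
\begin{align}
\liminf_{n\to\infty}\frac{H(X_1^n)}{\lambda(3n)}\ge c .
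\end{align}
\end{theorem}
\begin{proof}
Merging values, we may assume that the coding $f$ is binary. Let $\delta\in(0,1)$ be small. By Theorem \ref{theoMixing},
\begin{align}
\gamma:=\min_{1\le h\le1/\delta}Q(f\ne f\circ S^h)>0 .
\end{align}
Choose a binary function $\phi$ of $\omega\bmod M$ with $Q(f\ne\phi)<\gamma\delta/4$. Take $t=n$ so large that all periods above $3n$ are loose. Put $\sigma:=\sigma(3n)$ and $L:=\lfloor1/\sigma\rfloor$. For $j\le n/L$, let $I_j:=((j-1)L,jL]$ and $\cF_j:=\cF([0,jL])$. Let $E_j$ be the indicator that all points of $V_{3n}\cap I_j$ are free. It is $\cF_j$-measurable, so
\begin{align}\label{Chain}
H(X_1^n)&\ge\sum_j\big[H(X_1^n|\cF_{j-1})-H(X_1^n|\cF_j)\big]\nonumber\\
&\ge\sum_j\big[H(E_j|\cF_{j-1})-H(E_j|X_1^n,\cF_{j-1})\big].
\end{align}
All estimates below are uniform in $j$.

By Lemma \ref{lemLong}, $Q(E_j=1|\cF_{j-1})=\prod_{b\text{ idle}}(1-vq_b)$, which lies between $e^{-2vs}$ and $e^{-vs}$. Always $vs\le3/2$. With probability $1-o(1)$, the interval $I_j$ has at least $\rho L/2$ free points. This follows from the ergodic theorem, the shift invariance of $P$, and $Q\le P/\rho$. Together with claim 2 of Lemma \ref{lemLong}, it gives $vs\ge\rho/8$ with probability $1-o(1)$. Hence $H(E_j|\cF_{j-1})\ge2c_1$ for large $n$, where $c_1>0$ depends only on $\rho$.

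Next we estimate $E_j$ from $X_1^n$ and $\cF_{j-1}$. Let $v_1<\ldots<v_m$ be the points of $V_{3n}\cap I_j$, and put
\begin{align}
\Delta_j:=\#\{i\le m:X_{N_{(j-1)L}+i}\ne\phi(\omega+v_i)\}.
\end{align}
We guess that $E_j=1$ if and only if $\Delta_j<\gamma\delta\rho L/2$. With $X_i=f(\omega+\tau_i)$, the event of a wrong guess is defined almost everywhere on $\Omega$, and it is a translate of the event for $j=1$. Since $Q\le P/\rho$, it suffices to bound its $P$-probability for $j=1$.

Let $w$ be the number of nonfree points of $V_{3n}\cap I_1$. Its $P$-mean is at most $L\sigma\le1$. With $P$-probability at least $1-2\delta-o(1)$, we have $w\le1/\delta$ and none of these points exceeds $(1-\delta)L$. On this event we apply the ergodic theorem for $S$ at the point $\omega+\tau_1$, whose distribution is absolutely continuous with respect to $Q$. Outside a further event of probability $o(1)$, there are two cases.
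\begin{itemize}
\item If $w=0$, then $v_i=\tau_i$ for all $i\le m$, and $\Delta_1\le(\gamma\delta/4+o(1))\rho L$.
\item If $w\ge1$, then $v_{i+w}=\tau_i$ for the $(\delta\rho+o(1))L$ indices $i$ with $(1-\delta)L<\tau_i\le L$. Index $i+w$ counts in $\Delta_1$ when $f(\omega+\tau_{i+w})\ne\phi(\omega+\tau_i)$. Since $Q(f\circ S^w\ne\phi)\ge3\gamma/4$, we get $\Delta_1\ge(3\gamma\delta/4-o(1))\rho L$.
\end{itemize}
In both cases the guess is correct. So it fails with $Q$-probability at most $2\delta/\rho+o(1)$. For $\delta$ small enough, Fano's inequality gives $H(E_j|X_1^n,\cF_{j-1})\le c_1$. Thus (\ref{Chain}) yields $H(X_1^n)\ge c_1\lfloor n/L\rfloor\ge c_1(\lambda(3n)/3-1)$.
\end{proof}

\subsubsection{Deleted points}

From now on we assume (C3) and write $\Lambda(t):=B(t)\log t$. For integers $j\ge0$, put
\begin{align}
g(j):=\int\min\{1,(1-\beta)N_j\}\,dP,
\end{align}
and extend $g$ to $[0,\infty)$ by linear interpolation. Since $0<g(u)\le\min\{1,u\}$ for $u>0$, the constant
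\begin{align}
\kappa_0:=\beta\int_0^\infty g(u)\,u^{-\beta-1}du
\end{align}
is positive and finite.

Fix integers $K\ge2$ and $M\ge1$. For a large $t$, put $y:=t/K$ and $V:=V_y\cap[1,t]$. Let $W$ be the set of nonfree points of $V$. Let $\cG$ be generated by $\omega\bmod M$ and the seeds of the periods $b\le y$. Then
\begin{align}\label{SmallSeeds}
H(\cG)\le\log M+B(y)\log t=(K^{-\beta}+o(1))\Lambda(t).
\end{align}
For large $t$, the seeds of the periods $b>y$ are independent of $\cG$. For such $b$, let $r_b\le K$ be the number of points of $V$ that $b$ strikes.

The next lemma rests on a simple count. One point of $W$ costs about $(1-\beta)\log t$ to describe, whereas a whole seed costs about $\log t$. Each period contributes the cheaper of the two descriptions.

\begin{lemma}\label{lemDeleted}
We have $\displaystyle\lim_{K\to\infty}\limsup_{t\to\infty}\Big|\frac{H(W|\cG)}{\Lambda(t)}-\kappa_0\Big|=0$.
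\end{lemma}
\begin{proof}
Put $e_b:=\mean\min\{1,(1-\beta)r_b\}$. We first show that
\begin{align}\label{Eb}
e_b=g(t/b)+o(1)\qquad\text{uniformly for }y<b\le Kt .
\end{align}
Fix $x$ and condition on $\cG$. By (\ref{Truncation}), replacing $V_y$ with $V_x$ changes $r_b$ with probability at most $2K\sigma(x)+o(1)$. The first positive point $a$ struck by $b$ is uniform on $[1,b-1]$. Write $t=jb+t'$ with $0\le t'<b$. Then $b$ strikes $j+1$ points of $[1,t]$ if $a\le t'$, and $j$ points otherwise. On each of these two ranges, $a$ is equidistributed modulo $\Pi:=\prod_{b'\le x}b'$, up to an event of probability $O(\Pi/b)$.

Since $b$ is invertible modulo $\Pi$, for $a$ uniform modulo $\Pi$ the number of points of $V_x$ among $a,a+b,\ldots,a+(i-1)b$ is distributed as $\#(V_x\cap[1,i])$ under $P$. The latter differs from $N_i$ with $P$-probability at most $i\sigma(x)$. Taking $i\in\{j,j+1\}$ and letting $x\to\infty$ proves (\ref{Eb}).

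By (C3), $\#\{b:t/b\ge u\}/B(t)\to u^{-\beta}$. Together with (\ref{Karamata}) and (\ref{Eb}), this gives
\begin{align}
\frac1{B(t)}\sum_{y<b\le Kt}e_b&\to\beta\int_{1/K}^Kg(u)\,u^{-\beta-1}du,\label{SumOne}\\
\frac1{B(t)}\sum_{b>Kt}e_b&\le\frac{2t\sigma(Kt)}{B(t)}\to\frac{2\beta}{1-\beta}K^{\beta-1}.\label{SumTwo}
\end{align}

\emph{Upper bound.} Call $b>y$ heavy if $(1-\beta)r_b\ge1$. A heavy period has $r_b\ge2$, so $b<t$. The list of heavy periods with their seeds has entropy at most $B(t)\log2+\sum_bQ(b\text{ heavy})\log t$. Let $W'$ be the set of points of $W$ that no heavy period strikes. Then $\#W'$ is at most the sum of $r_b$ over the periods that are not heavy. We compare the law of $W'$ with the distribution on subsets of $[1,t]$ proportional to $(B(t)/t)^{\#W'}$, and obtain
\begin{align}
H(W')\le\log\frac{t}{B(t)}\,\mean\#W'+B(t).
\end{align}
Since $\log(t/B(t))=(1-\beta+o(1))\log t$, it follows that
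\begin{align}\label{WUpper}
H(W|\cG)\le(1+o(1))\log t\sum_{b>y}e_b+O(B(t)).
\end{align}

\emph{Lower bound.} Let $y<b\le Kt$. For $0\le r\le K$, let $L_r$ be the number of classes modulo $b$ that contain at least $r$ points of $W$. The class struck by $b$ contains $r_b$ points of $W$, so
\begin{align}
H(\omega_b|W,\cG)\le\log(K+1)+\mean\log L_{r_b}.
\end{align}
In any other class, distinct points of $W$ are struck by distinct periods $b'>y$, because $bb'>y^2>t$. By independence and the union bound,
\begin{align}
\mean L_r\le1+2^Kb\,(2\sigma(y))^r\le t^{\alpha(r)+o(1)},\qquad\alpha(r):=\max\{0,1-(1-\beta)r\}.
\end{align}
Jensen's inequality gives
\begin{align}
\mean\log\big(L_{r_b}t^{-\alpha(r_b)}\big)\le\log\sum_{r=0}^Kt^{-\alpha(r)}\mean L_r\le o(\log t).
\end{align}
As $\mean\alpha(r_b)=1-e_b$ and $H(\omega_b|\cG)=\log(b-1)$, the conditional mutual information satisfies $I(W;\omega_b|\cG)\ge(e_b-o(1))\log t$, uniformly in $b$. The seeds are conditionally independent given $\cG$. Hence
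\begin{align}\label{WLower}
H(W|\cG)\ge\sum_{y<b\le Kt}I(W;\omega_b|\cG)\ge\log t\sum_{y<b\le Kt}e_b-o(\Lambda(t)).
\end{align}
Relations (\ref{SumOne}), (\ref{SumTwo}), (\ref{WUpper}), and (\ref{WLower}) prove the claim.
\end{proof}

\subsubsection{Block entropy}

\begin{theorem}\label{theoEntropy}
Assume (C3). Let $(X_n)$ be the gap process or the sieve process of a nontrivial periodic coding. Then
\begin{align}
H(X_1^n)=\big(\kappa_0\rho^{-\beta}+o(1)\big)B(n)\log n .
\end{align}
\end{theorem}
\begin{proof}
Let $M$ be a modulus of the coding $f$, or $M=1$ for the gaps. Fix $K$ and $\epsilon\in(0,1)$. Implied constants may depend on $K$ and $\epsilon$.

\emph{Upper bound.} Take $t:=\lceil(1+\epsilon)n/\rho\rceil$ and let $E:=\{\tau_n>t\}$. For large $n$, Lemma \ref{lemShort} gives $\#V\ge(1+\epsilon/2)n$. So $E$ implies $\sum_br_b\ge\epsilon n/2$. Given $\cG$, the variables $r_b\le K$ are independent, and their sum has mean and variance $O(B(t))$. By Chebyshev's inequality, $Q(E)\le n^{\beta-2+o(1)}$.

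If a variable $Z$ takes values in $\mathbb N$ and $a>0$, then comparison with the weights $e^{-1}k^{-2}$ and Jensen's inequality bound its entropy given the event $E$:
\begin{align}\label{Rare}
H(Z|E)\le1+2\mean(\log Z|E)\le1+\frac2a\log\frac{\mean Z^a}{Q(E)}.
\end{align}
Both kinds of symbols can be labeled by positive integers with a finite mean. So $Q(E)H(X_1^n|E)\to0$. The pair $(\cG,W)$ determines whether $E$ occurs, and it determines $X_1^n$ outside $E$. Therefore
\begin{align}\label{XUpper}
H(X_1^n)\le H(\cG)+H(W|\cG)+o(1).
\end{align}

\emph{Lower bound.} Now take $t:=\lfloor(1-\epsilon)n/\rho\rfloor$. For large $n$, Lemma \ref{lemShort} gives $\#V<n$. We have
\begin{align}\label{XLower}
H(X_1^n)\ge H(W|\cG)-H(W|X_1^n,\cG).
\end{align}
For the gaps, the last term vanishes. We show that it is $o(\Lambda(t))$ for a periodic coding.

Write $V=\{v_1<\ldots<v_m\}$ and $W=\{v_{i_1}<\ldots<v_{i_w}\}$, and put $i_0:=0$. The string $Y_i:=f(\omega+v_i)$ is $\cG$-measurable. Deleting its positions $i_1,\ldots,i_w$ gives $X_1^{m-w}$. Let $j_k$ be the least $i\in(i_{k-1},m]$ with $X_{i-k+1}\ne Y_i$, or $j_k:=m$ if there is none. Then $j_k\ge i_k$, and $j_k$ is determined by $X_1^n$, $\cG$, $k$, and $i_{k-1}$. So $W$ can be decoded from $X_1^n$, $\cG$, $w$, and the numbers $j_k-i_k$. Using the same weights as in (\ref{Rare}), we obtain
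\begin{align}\label{Decode}
H(W|X_1^n,\cG)\le\log(t+1)+\mean\sum_{k=1}^w\big(1+2\log(1+j_k-i_k)\big).
\end{align}

Fix $\ell$. Call the point $v=v_{i_k}$ good if $v\le t-\ell$, the interval $(v,v+\ell]$ misses $W$, and $f(\omega+\cdot)$ is not constant on $V\cap[v,v+\ell]$. For a good point, take the least $i\ge i_k$ with $Y_{i+1}\ne Y_i$. Then $v_{i+1}\le v+\ell$, so $X_{i-k+1}=Y_{i+1}\ne Y_i$. Hence $j_k-i_k<\ell$.

To count the other points, let $\epsilon_\ell$ be the $P$-probability that $0$ is free and $f(\omega+\cdot)$ is constant on the free points of $[0,\ell]$. Since $S$ is ergodic and $f$ is nontrivial, $\epsilon_\ell\to0$. For a given $v$, the event that $v\in V_y$ and $f(\omega+\cdot)$ is constant on $V_y\cap[v,v+\ell]$ belongs to $\cG$. Its $Q$-probability is at most $(\epsilon_\ell+\sigma(y))/\rho$.

Given $\cG$, a point lies in $W$ with probability at most $2\sigma(y)$. Two points at distance at most $\ell<y$ lie in $W$ with probability at most $4\sigma(y)^2$, since they must be struck by different periods. So the expected number of points of $W$ that are not good is at most
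\begin{align}
2\sigma(y)\Big(\ell+2t\ell\sigma(y)+\frac{t(\epsilon_\ell+\sigma(y))}{\rho}\Big)=(\epsilon_\ell+o(1))\,O(B(t)),
\end{align}
with an implied constant independent of $\ell$. Each such point contributes $O(\log t)$ to (\ref{Decode}). The good points contribute $O(B(t)\log(2\ell))$ in total. Letting $t\to\infty$ and then $\ell\to\infty$, we obtain $H(W|X_1^n,\cG)=o(\Lambda(t))$.

Finally, combine (\ref{XUpper}) and (\ref{XLower}) with (\ref{SmallSeeds}) and Lemma \ref{lemDeleted}. Since $\Lambda(un)/\Lambda(n)\to u^\beta$, letting $K\to\infty$ and $\epsilon\to0$ proves the claim.
\end{proof}

\subsection{Examples}

\subsubsection{Squarefree numbers}

For $\beta\le1/2$, the constant $\kappa_0$ has a simple form. For integers $N\ge0$ we then have
\begin{align}
\min\{1,(1-\beta)N\}=(1-2\beta)\min\{1,N\}+\beta\min\{2,N\}.
\end{align}
The number $\min\{r,N_j\}$ counts the free points of $[1,j]$ whose $r$-th free successor exceeds $j$. So its $P$-mean is $\rho\sum_{h=0}^{j-1}Q(\tau_r>h)=\rho\mean\min\{j,\tau_r\}$. Moreover, $\beta\int_0^\infty\min\{u,d\}u^{-\beta-1}du=d^{1-\beta}/(1-\beta)$. Hence
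\begin{align}\label{KappaZero}
\kappa_0=\frac{\rho}{1-\beta}\mean\Big((1-2\beta)\tau_1^{1-\beta}+\beta\tau_2^{1-\beta}\Big).
\end{align}

\begin{theorem}\label{theoSquarefree}
Claims 1--4 of the introduction hold for the gaps between squarefree numbers and for their residues modulo every $q\ge2$.
\end{theorem}
\begin{proof}
Let $\cB$ consist of the squares of primes. Then $\rho=6/\pi^2$. By the prime number theorem, (C3) holds with $\beta=1/2$ and $\Lambda(n)=(2+o(1))\sqrt n$. The coding $\omega\bmod q$ is nontrivial. Indeed, $Q(\omega\text{ even})=1/3$, and for $q\ge3$ the classes $1$ and $-1$ both have positive probability. Claims 1--3 now follow from Theorems \ref{theoFrequency}--\ref{theoCoding} and (\ref{Karamata}).

Theorem \ref{theoEntropy} and (\ref{KappaZero}) give $\kappa=2\sqrt\rho\,\mean\sqrt{\tau_2}$. The averages of $s_{n+2}-s_n$ are bounded, so the square roots of these differences are uniformly integrable. Thus Theorem \ref{theoFrequency} identifies $\mean\sqrt{\tau_2}$ with the limit in (\ref{Kappa}).
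\end{proof}

For the $k$-free numbers, $k\ge2$, the same theorems apply with $\beta=1/k$ and $\Lambda(n)=(k+o(1))n^{1/k}$. The resulting gap processes are all spectrally isomorphic. Yet no two of them are isomorphic. The $k$-th process has a nontrivial coding, the parity, with block entropy $O(n^{1/k})$, and Theorem \ref{theoCoding} forbids such a coding for every smaller $k$.

\subsubsection{Arbitrary exponents}

Fix $\beta\in(0,1)$. Let $\cB=\{b_1<b_2<\ldots\}$ consist of the primes with indices $\lfloor k(k\log k)^{1/\beta-1}\rfloor$, $k\ge2$. These primes are odd, and the prime number theorem gives $\Lambda(n)=(\beta^{\beta-1}+o(1))n^\beta$. So the parities of the $\cB$-free numbers form a binary source that is mixing of all orders, and $H(X_1^n)/n^\beta$ tends to a positive limit.

We can also retain Zipf's law, which holds for multiperiodic processes. Let $Z_n$ be the least $k$ such that $b_k$ strikes $\tau_n+1$, or $Z_n:=0$ if that point is free. This process is a factor of the sieve system, so it is mixing of all orders. For $k\ge1$,
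\begin{align}
Q(Z_0=k)=\frac1{b_k-1}\prod_{i<k}\Big(1-\frac1{b_i-1}\Big)=k^{-1/\beta+o(1)}.
\end{align}
The block entropy $H(Z_1^n)$ has order $n^\beta$. For the lower bound, apply Theorem \ref{theoEntropy} to the indicator of $Z_0=1$, which is a nontrivial periodic coding. For the upper bound, take $t$ and $E$ as in (\ref{XUpper}). Outside $E$, the block $Z_1^n$ is determined by the list of all strikes in $[1,t+1]$. By (\ref{Karamata}), this list has entropy $O(\sum_b\min\{1,t/b\}\log b)=O(\Lambda(t))$. The event $E$ contributes $o(1)$, by (\ref{Rare}) applied to $Z_i+1$ with a small $a$.

\section{Conclusion}\label{secConclusion}

Periodic patterns with random shifts do not prevent mixing, provided that the struck positions are erased. For a wide class of sieves, erasing them turns pure point spectrum into countable Lebesgue spectrum and mixing of all orders, while the block entropy follows a power law. Unlike multiperiodic processes, which have periodic factors, the resulting sources pass this lower bound on the entropy exponent to every nontrivial coding. The parities of the squarefree numbers are the simplest instance.

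Two questions remain. We have not determined the rate at which the correlations decay. Also, for squarefree numbers we know that periodic codings have block entropy of order $\sqrt n$, whereas our bound for arbitrary codings has order $\sqrt n/\log n$. The best possible bound for arbitrary codings lies between these two.

\end{document}
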